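# Dynamic Longest Common Extension over Unordered Alphabets: A Threshold at $\sqrt n$ Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longest common extension (LCE) query asks how far a string agrees with itself from two given positions. Albert showed that, over integer alphabets, insertions, deletions and LCE queries can be processed in parallel constant time with $O(n^\epsilon)$ work, and asked about other alphabets.

This bound extends to ordered alphabets, but it fails if symbols can only be tested for equality. On strings with $\Theta(n)$ distinct symbols, a deterministic algorithm with at most $\sqrt n/6$ tests per update needs $\Omega(n)$ tests for some query. With $1\le u=o(n)$ tests per update, even a randomized algorithm needs $\Omega(n/u)$ tests for some query.

A deterministic algorithm on a common CRCW PRAM matches these bounds up to polylogarithmic factors. For every fixed $0<\alpha\le 1/2$, it runs in constant time with $\tilde O(n^{1-\alpha})$ work per update and $\tilde O(n^\alpha)$ work per query. The optimal deterministic worst-case query work therefore falls from linear to $\tilde O(\sqrt n)$ when the update work passes $\sqrt n$ by a polylogarithmic factor.

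## 1 Introduction

Many string algorithms repeatedly ask how far two positions of a string agree. Given indices $i,j$ of a string $S$, a *longest common extension* (LCE) query returns the length of the longest common substring that starts at both indices, or that ends at both. We study these queries on a changing string whose symbols can only be tested for equality.

**Background on Dynamic LCE Queries.** Over integer alphabets, sequential data structures support edits and LCE queries in polylogarithmic time [9, 11]. Albert [1, Theorem 1] gave a parallel counterpart for strings of length at most $n$ over $[1,n]$. For every $\epsilon>0$, it processes insertions, deletions and LCE queries in constant time on a common CRCW PRAM with $O(n^\epsilon)$ processors. The conclusion of [1] leaves other alphabets open. It also asks for a constant-time algorithm whose work is matched by a lower bound.

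**General Alphabets.** There are two standard models beyond integers. Symbols of an *ordered* alphabet can be compared by size, whereas symbols of an *unordered* alphabet can only be tested for equality. In the first model, a search tree renames symbols to integers and Albert's bounds carry over (Appendix A). In the second, renaming one new character can take $\Theta(n)$ tests, and so can answering a query by scanning.

**Our Contributions.** We first prove two lower bounds. They count only equality tests, so they hold for sequential and parallel algorithms with any runtime. The hard strings have $\Theta(n)$ distinct symbols.

**Theorem 1.** *Consider a dynamic LCE algorithm for strings of length at most $n$ over an unordered alphabet. Suppose that it makes at most $u\ge1$ tests per update and at most $q$ tests per query, and let $N=\lfloor n/3\rfloor$.*

1. *If the algorithm is deterministic, then $q\ge N-3u-6u^2$.*
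2. *If it is randomized with error probability at most $1/3$, then $q\ge\frac16\lfloor N/(36u)\rfloor$. Here $u$ and $q$ may be bounds on expected values.*

*Both bounds also hold if the only updates are substitutions.*

Most of the paper is devoted to showing that these bounds can be attained, even in constant time. The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 2.** *For every fixed $0<\alpha\le1/2$, there is a deterministic algorithm on a common CRCW PRAM that maintains a string of length at most $n$ over an unordered alphabet, such that*

- *it uses $\tilde O(n^{2-2\alpha})$ space and is initialized for the empty string in constant time on that many processors,*
- *an insertion or deletion takes constant time on $\tilde O(n^{1-\alpha})$ processors, and*
- *an LCE query takes constant time on $\tilde O(n^{\alpha})$ processors.*

Suppose that a deterministic algorithm may spend $\tilde O(n^\beta)$ work per update. For $\beta<1/2$, its queries need linear work. For $1/2\le\beta<1$, the optimal query work is $n^{1-\beta}$ up to polylogarithmic factors. In particular, the optimal work per operation is $\sqrt n$ up to such factors, and near-linear space suffices to reach it. This answers Albert's question on optimal work for unordered alphabets. It does not settle that question for integer alphabets.

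The jump at $\beta=1/2$ depends on determinism, at least for the number of tests under substitutions. In that setting, a randomized algorithm follows the trade-off $uq=\tilde O(n)$ over the whole range (Appendix B). We also derive polynomial lower bounds for deterministically maintaining square-freeness and string equality over unordered alphabets (Section 8).

**Related Work.** The closest work on LCE queries is by Gawrychowski, Kociumaka, Rytter and Waleń [6, Theorem 7.2]. They answer $k$ queries on a static string over an unordered alphabet in $O(k\log n+n\log^*n)$ total time with $O(n+k)$ tests. These bounds are amortized over the queries, so they do not conflict with Theorem 1. We know of no earlier algorithm for unordered alphabets with sublinear worst-case bounds for both edits and LCE queries, even on a sequential machine.

Main and Lorentz [10] showed that static square detection takes $\Theta(n\log n)$ equality tests. Ellert, Gawrychowski and Gourdel [4] refined this to $\Theta(n\log\sigma)$ for $\sigma$ distinct symbols. Our lower bounds share the starting point of these papers: characters that have not been compared may still turn out to be equal.

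Our algorithm uses Baker's encoding by distances to previous occurrences [2], the naming scheme of Karp, Miller and Rosenberg [8], and Vishkin's duels [14]. Its certificates resemble deterministic samples [15]. Its sentinels take the role that difference covers have in [4, 6]. Answering queries from an outdated structure and a list of recent edits follows [1, 3].

**Structure.** Section 2 explains the ideas and Section 3 fixes the model. Section 4 proves Theorem 1. Sections 5, 6 and 7 present the data structure, the queries and the updates for Theorem 2. Section 8 contains the applications.

## 2 Informal Description

**The Threshold.** While a string of distinct symbols is built, an algorithm makes $O(nu)$ tests. For some long distance $d$, only $O(u)$ of them compare characters that are $d$ apart. All other pairs at that distance might be equal. Repairing the tested pairs then takes $O(u)$ edits and creates a repeat of linear length. During these edits the algorithm can make only $O(u^2)$ further tests.

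**Finding Candidates.** For the upper bound, take $\alpha=1/2$ and cut the string into about $\sqrt n$ blocks of length about $\sqrt n$. An update can afford to discover all equalities within a few blocks of the edit. The difficulty lies with *fresh* characters, whose symbol does not occur shortly before them.

Suppose that all characters are fresh. We compare the $b$-th character of every block with all of block $b$. This *sentinel* rules out all but a constant number of alignments of the two blocks. Every character takes part in $O(\sqrt n)$ tests, so any character can be replaced cheaply.

In general, a block may have few fresh characters, and one edit can change the freshness of many. We therefore replace freshness by a numerical score that changes slowly, and keep sentinels for several score thresholds.

**Deciding Candidates.** An edited block has $O(\sqrt n)$ candidate alignments, and checking one directly costs about $\sqrt n$ tests. Instead, candidates eliminate each other in duels, using mismatches that are already stored for other pairs of blocks.

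Each reuse of a stored mismatch can move it further from the block that it describes. To keep this drift from accumulating, we place the blocks at the leaves of a fixed binary tree. The information for a pair is derived only from pairs whose common ancestor is lower. The drift is then $O(\log n)$ block lengths, however many updates have occurred.

**Constant Time.** A batch of polylogarithmically many edits is processed in polylogarithmic time. We spread this time over subsequent updates and meanwhile answer queries from a second copy of the structure.

## 3 Preliminaries

### 3.1 Model of Computation

We use the common CRCW PRAM with words of $O(\log n)$ bits and the usual arithmetic. Its processors run synchronously on a shared memory, and simultaneous writes to a cell must agree. Work is time multiplied by the number of processors. Bounds are worst-case unless stated otherwise. Numerical parameters that depend only on $n$ are supplied at initialization.

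A *character* is the object handed over by one insertion, and it carries a *symbol*. A processor can store and copy characters, including deleted ones. In one step it can *test* whether two characters carry the same symbol. Over an unordered alphabet, it has no other access to symbols.

### 3.2 Definitions

We write $S[x]=S[y]$ for equality of symbols. When the string is fixed, we identify a character with its position. The problem is that of [1] with a different alphabet.

- *Problem:* DynamicLce
- *Initialization:* empty string $S$, maximum length $n$
- *Updates:* Insert$(i,\sigma)$ and Delete$(i)$, which insert or delete one character at index $i$
- *Queries:*
  - Lcp$(i,j)$, the largest $\ell$ with $S[i,i+\ell)=S[j,j+\ell)$
  - Lcs$(i,j)$, the largest $\ell$ with $S(i-\ell,i]=S(j-\ell,j]$

We only discuss Lcp, since a second instance on the reversed string answers Lcs. In the variant with substitutions, the initial string is $\mathtt a^n$ and an update replaces one character.

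**Gaps.** Fix an integer $T\ge1$. The *gap* $G[x]$ of a position $x$ is the least $g\in[1,T)$ with $x-g\ge1$ and $S[x-g]=S[x]$. If there is none, then $G[x]=T$ and $x$ is *fresh*. For integers $x\notin[1,|S|]$, we set $G[x]=0$.

**Lemma 3.** *Let $d\ne0$, and let $S[x-T,x)$ and $S[x+d-T,x+d)$ be equal substrings of $S$. The following are equivalent.*

1. *Both $x$ and $x+d$ are positions of $S$, and $S[x]=S[x+d]$.*
2. *$G[x]=G[x+d]$, and if $x$ is fresh, then $S[x]=S[x+d]$.*

*Proof.* A gap is determined by its character and the $T-1$ characters before it, so (1) implies (2).

Assume (2). Both $x$ and $x+d$ are at most $|S|+1$, so the smaller one is a position of $S$ and has a positive gap. Hence both are positions. If $g=G[x]<T$, then $S[x]=S[x-g]=S[x+d-g]=S[x+d]$. Otherwise $x$ is fresh and the equality is assumed. ∎

### 3.3 Auxiliary Algorithms

We use three known results, each for $k\le n^{O(1)}$ and on $O(k)$ processors.

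- The first $1$ among $k$ bits can be found in constant time [5].
- Prefix sums, sorting and pointer jumping on $k$ items take $O(\log n)$ time [7].
- A linear-space search tree with polynomially many integer keys supports $k$ simultaneous searches, insertions or deletions in $O(\log n)$ time [12].

## 4 Lower Bounds

Consider an input in which all symbols are distinct. To *plant* a set of disjoint pairs of characters is to give the second character of each pair the symbol of the first. If that symbol is used nowhere else, planting a pair changes only the outcome of tests between its two characters. For fixed random bits, the runs with and without the planting thus coincide until a planted pair is tested.

*Proof of Theorem 1.* Append characters $x_1,\dots,x_{3N}$ with distinct symbols. In the variant with substitutions, write them to the first $3N$ positions instead. This causes at most $3Nu$ tests.

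*Deterministic algorithms.* For $d\in[N,2N)$, let
$$P_d=\{\{x_i,x_{i+d}\}\mid 1\le i\le N\}.$$
The pairs within one $P_d$ are disjoint, and no pair belongs to two of these $N$ sets. Hence, for some $d$, only $z\le3u$ pairs of $P_d$ have been tested. Plant the other $N-z$ pairs of $P_d$. This does not change the run so far.

For each of the $z$ tested pairs, replace $x_{i+d}$ by a new character with the symbol of $x_i$. This takes at most $2z$ updates. Then ask Lcp$(1,d+1)$, whose answer is at least $N$.

Suppose that a planted pair $\{x_i,x_{i+d}\}$ is never tested. Undoing its planting leaves the whole run unchanged but makes the correct answer $i-1<N$. So all planted pairs are tested during the last $2z$ updates or the query. This gives $N-z\le2zu+q$, which proves the first bound.

*Randomized algorithms.* Let $\ell=\lfloor N/(36u)\rfloor$ and assume $\ell\ge1$. From each $P_d$, take $\lfloor N/\ell\rfloor$ disjoint groups of $\ell$ pairs with consecutive indices $i$. There are at least $N^2/(2\ell)\ge18Nu$ groups in total. Hence, for some group, the updates test one of its pairs with probability at most $1/6$. Plant this group, which does not change that probability. Then ask the Lcp query at its first pair, whose answer is at least $\ell$.

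Fix one planted pair. Undoing its planting makes the answer smaller than $\ell$. With probability at least $1/3$, the random bits yield correct answers on both inputs, and then the pair must be tested. The query itself therefore tests this pair with probability at least $1/3-1/6$. Summing over the group gives $q\ge\ell/6$. ∎

## 5 Data Structure

We describe a structure $\mathcal D_t$ with an integer parameter $t$, where $n^{\Omega(1)}\le t\le n$. It is updated in batches of at most $B$ edits. We set
$$\lambda=\lceil\log_2n\rceil,\qquad B=2\lambda^4,\qquad s=5t,\qquad T=10(\lambda+1)s,$$
and assume that $n$ is large enough for $t\ge8B$. Gaps refer to this $T$. Let $m$ be the power of two with $4n/t\le m<8n/t$. For $0\le h\le\lambda$, we define an inner and an outer radius,
$$C_h=(\lambda+2-h)s,\qquad R_h=T+(h+1)s.$$
They satisfy $2s\le C_h<T<R_h\le2T-s$.

The components, defined below, are as follows.

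| Component | Purpose | Size |
|---|---|---|
| blocks and stations | access to characters | $O(n)$ |
| gaps and names | comparing substrings of $G$ | $\tilde O(n)$ |
| estimates and arrays $X_k(a)$ | choosing sentinels | $\tilde O(n)$ |
| match lists | candidate alignments | $\tilde O(m^2)$ |
| certificates | deciding alignments | $O(m^2)$ |

**Blocks and Stations.** The string is cut into possibly empty *blocks*, with the following invariant.

> **(I1)** Every block has length at most $s$. Any two adjacent blocks have total length greater than $2t$.

A *station* has an identifier $a\in[0,m)$ and sits at a cut between characters, or at an end of the string. Its *center* $c_a$ is one plus the number of characters before the cut. A character inserted at the cut goes to its right.

There is one *active* station at the start of each block. A block may also contain one *pending* station, at which it will later be split. By (I1), there are at most $2(n/t+1)\le m$ stations. The order of the identifiers is unrelated to the order of the centers.

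Each block is an array, and each character records its block and its offset. We store the ordered list of blocks, all centers, and a directory with the block of every $t$-th position. By (I1), one processor can translate between positions and characters in constant time.

**Gaps and Names.** Each character stores its gap. For every $2^k\le T$, each substring of $G[1,|S|]$ of length $2^k$ has an integer *name*, stored at its first character. Two substrings of that length have the same name exactly if they are equal. As in [8], a search tree maps the names of the two halves to the name of the whole and counts its uses.

Two intervals of $G$ of length $O(T)$ can now be compared in constant time on $O(\lambda)$ processors. We check that their parts inside $[1,|S|]$ correspond, and cover these parts with a constant number of named substrings.

**Scores and Estimates.** The *score* of an integer $x$ at station $a$ is
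$$\varphi_a(x)=\max\{0,\;G[x]-|x-c_a|\}.$$
Each station keeps an *estimate* $\hat\varphi_a(x)\ge0$ for every character, and stores only the nonzero ones. Outside the string, estimates are $0$.

> **(I2)** If $a$ is active or $\hat\varphi_a(x)>0$, then $|\hat\varphi_a(x)-\varphi_a(x)|\le t$. If $\hat\varphi_a(x)>0$, then $|x-c_a|\le T+t$.

For $1\le k\le2\lambda+1$, let $\theta_k=T-C_0-2ks$. The array $X_k(a)$ holds the characters with $\hat\varphi_a(x)\ge\theta_k$. They occupy the slots $0,\dots,|X_k(a)|-1$ in arbitrary order.

Since $\theta_k\ge T/2+s$, every member of $X_k(a)$ has score greater than $T/2$. Its gap therefore exceeds $T/2$, and its distance from $c_a$ is less than $T/2$. It follows that $|X_k(a)|\le T$ and that no symbol occurs more than twice in $X_k(a)$.

**Match Lists.** Let $a,b$ be identifiers, let $k\le2\lambda$, and let $r\le T$ be a power of two. The *sentinel* of $(a,b,k,r)$ is the character in slot $b\bmod r$ of $X_k(a)$. The *match list* $M(a,b,k,r)$ contains those of the first $4r$ slots of $X_{k+1}(b)$ that carry the symbol of the sentinel. The list is empty if there is no sentinel, and it never has more than two entries.

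A shift $d$ is *$h$-plausible* for $(a,b)$ if
$$|c_a+d-c_b|\le s\qquad\text{and}\qquad G[x]=G[x+d]\ \text{ whenever }|x-c_a|\le R_h.$$
The next lemma shows that one sentinel excludes all but two plausible shifts.

**Lemma 4.** *Let $a,b$ be active, and suppose that some fresh position is within distance $C_0$ of $c_a$. From the sizes of the arrays of $a$, one can compute in $O(\log n)$ time values $k,r$ with the following property. The sentinel $x$ of $(a,b,k,r)$ exists, and for every $0$-plausible shift $d$ with $S[x]=S[x+d]$, the character $x+d$ is listed in $M(a,b,k,r)$.*

*Proof.* The fresh position has estimate at least $T-C_0-t\ge\theta_1$, so $X_1(a)$ is not empty. Some odd $k\le2\lambda-1$ satisfies $|X_{k+2}(a)|\le2|X_k(a)|$, since otherwise $|X_{2\lambda+1}(a)|>2^\lambda\ge n$. Take the first such $k$, and the power of two $r$ with $r\le|X_k(a)|<2r$. Then the sentinel exists.

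Let $d$ be $0$-plausible. We claim that $|\varphi_a(y)-\varphi_b(y+d)|\le s$ for every integer $y$. If $|y-c_a|\le R_0=T+s$, the gaps agree and the distances to the centers differ by at most $s$. Otherwise both distances exceed $T$ and both scores are $0$.

By (I2), the corresponding estimates differ by at most $s+2t\le2s$, which is the distance between consecutive thresholds. As sets of positions,
$$X_k(a)+d\;\subseteq\;X_{k+1}(b)\;\subseteq\;X_{k+2}(a)+d.$$
The first inclusion puts $x+d$ into $X_{k+1}(b)$. The second gives $|X_{k+1}(b)|<4r$, so the match list covers that entire array. ∎

**Certificates.** Regard the identifiers as the leaves of a complete binary tree. Let $h(a,b)\le\lambda$ be the height of the lowest common ancestor of $a$ and $b$, with $h(a,a)=0$.

**Definition 5.** Let $a,b$ be active and $h=h(a,b)$. A *certificate* for $(a,b)$ is a set $W$ of at most three positions of $S$ within distance $R_h$ of $c_a$, with the following property. If $d$ is $h$-plausible for $(a,b)$ and $S[w]=S[w+d]$ for all $w\in W$, then $S[x]=S[x+d]$ for every fresh $x$ with $|x-c_a|\le C_h$.

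For all active $a,b$, including $a=b$, we store a certificate for $(a,b)$ or one for $(b,a)$. Its positions are stored as offsets from the center of the first station.

## 6 Queries

We first use a certificate to compare two neighborhoods. This operation serves both the queries and the updates.

**Lemma 6.** *Let $a,b$ be active and $h=h(a,b)$. Let $p,d$ be integers such that $|p-c_a|$, $|p+d-c_b|$ and $|c_a+d-c_b|$ are at most $s$. Suppose that $G[x]=G[x+d]$ whenever $|x-p|\le R_h+s$. Using the stored certificate, one processor can in constant time either*

1. *find positions $x,x+d$ with $|x-p|\le R_h+s$ and $S[x]\ne S[x+d]$, or*
2. *establish that $S[x]=S[x+d]$ for all fresh $x$ with $|x-p|\le C_h-s$.*

*Proof.* In the stated range, $x$ is fresh exactly if $x+d$ is. The statement is thus symmetric under replacing $(a,b,p,d)$ with $(b,a,p+d,-d)$, and we may assume that the stored certificate $W$ is for $(a,b)$.

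The shift $d$ is $h$-plausible. For $w\in W$, we have $G[w+d]=G[w]>0$, so we can test $S[w]=S[w+d]$. A negative test gives the first outcome. If all tests are positive, Definition 5 gives the second. ∎

An *$L$-capped* query returns $\min\{L,\mathrm{Lcp}(i,j)\}$. It returns $0$ if an index is $|S|+1$.

**Lemma 7.** *Given $\mathcal D_t$, an $L$-capped query reduces to two $3T$-capped queries in constant time on $\tilde O(1+L/t)$ processors.*

*Proof.* Let $d=j-i$. The case $d=0$ is trivial. The first $3T$-capped query either determines the answer or shows that $S[i,i+3T)=S[j,j+3T)$.

In the latter case, examine the points $p=i+3T+ks$ for $0\le k<\lceil L/s\rceil$ in parallel. A point *fails* if $p$ or $p+d$ lies outside the string, or if $G[x]\ne G[x+d]$ for some $x$ with $|x-p|\le2T$. Otherwise let $a,b$ be the active stations of the blocks that contain $p$ and $p+d$. Both $p-c_a$ and $p+d-c_b$ lie in $[0,s)$, so Lemma 6 applies. The point fails on the first outcome and *passes* on the second.

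Suppose that the common prefix covers $[i,p)$ and that $p$ passes. Since $C_h-s\ge s$, Lemma 3 extends the common prefix one position at a time to $[i,p+s)$. If all points pass, the answer is therefore $L$.

Otherwise let $p$ be the first failing point. The common prefix covers $[i,p)$. If it also covered $p+2T$, then by Lemma 3 both symbols and gaps would agree within distance $2T$ of $p$, and $p$ would pass. So a $3T$-capped query at $(p,p+d)$ finds its end. ∎

## 7 Updates

We first reduce single updates to batches and then describe how $\mathcal D_t$ processes a batch.

**Delayed Processing.** A *piece table* describes a string as a sequence of pieces, each a substring of an older string or one new character. It is stored as an array that includes the starting position of every piece. After at most $B$ edits it has $O(B)$ pieces. One edit changes a constant number of pieces and shifts the later ones, which takes constant time on $O(B)$ processors. Batches are handed over as piece tables.

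**Lemma 8.** *Suppose that a structure processes a batch of at most $B$ edits in $O(B)$ time on $P$ processors. Suppose also that it returns a character or answers an Lcp query in constant time on $Q$ processors, without being modified. Then single edits can be processed in constant time on $O(P+B)$ processors, and Lcp queries in constant time on $O(B^2Q+B^4)$ processors.*

*Proof.* Divide the updates into phases of length $B/2$. Let $S_k$ be the string at the start of phase $k$, and let it be empty for $k\le0$. At the start of phase $k$ we open a piece table relative to $S_k$ and maintain it for two phases.

We keep two copies of the structure. During phase $k$, one copy holds $S_{k-1}$ and is only read. The other is brought from $S_{k-2}$ to $S_k$, with every update executing a constant number of steps of this batch. At the end of the phase, the copies exchange roles.

For a query Lcp$(i,j)$, use the piece table relative to $S_{k-1}$. For each pair of pieces, the offsets $e\ge0$ with $i+e$ in the first piece and $j+e$ in the second form an interval. One Lcp query on $S_{k-1}$, or one test, finds the first mismatch in this interval if there is one. The answer is the minimum of these offsets and $|S|-\max\{i,j\}+1$. Comparing all pairs of values finds it in constant time. ∎

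### Processing a Batch

**Lemma 9.** *The structure $\mathcal D_t$ processes a batch of at most $B$ edits in $O(\log^4n)$ time on $\tilde O(t+n/t)$ processors.*

The six steps below prove the lemma. A *site* is an inserted character or a place where characters were deleted. The batch *touches* a station if a site lies within distance $4T$ of its center. There are at most $B$ sites, so by (I1) only $O(BT/t)=\tilde O(1)$ stations are touched. Within distance $2T$ of an untouched station, all characters keep their offsets and gaps. In particular, none of its scores change.

**Step 1: Characters.** Rewrite the arrays of the edited blocks. Recompute the centers and the directory by prefix sums. This takes $\tilde O(t+m)$ work.

**Step 2: Gaps and Names.** Only gaps within distance $T$ of a site can change. An inserted character is tested against the $T-1$ characters before it. A surviving character $x$ near a site is tested against the following $O(B)$ characters:

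- all inserted characters;
- those whose old distance before $x$ was in $[T,T+B)$;
- those to which an old gap smaller than $T$ pointed, from $x$ or from a deleted character.

These include the new previous occurrence $y$ of the symbol of $x$ whenever its new distance is less than $T$. Indeed, suppose that $y$ is not in the first two groups. Then it is an old character at old distance less than $T$. The next old occurrence after $y$ was either $x$ or a character that has been deleted, and its gap pointed to $y$. So the nearest surviving match before $x$ determines $G[x]$.

Next recompute the names that start within distance $2T$ of a site, in order of increasing length. For each length, sort the $O(BT)$ pairs of names, look them up, and give unused names to new pairs. Only afterwards decrease the counts of the replaced names and free those whose count is zero. This step takes $O(\log^2n)$ time and $\tilde O(t)$ work.

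**Step 3: Estimates.** Call a surviving character *disturbed* if its gap changed by more than $B$. A single edit changes the previous occurrence of at most one other character, and changes all other gaps by at most one. Hence at most $B$ characters are disturbed.

Let $J=\lfloor t/(4B)\rfloor$. Each station works in *sweeps*, each consisting of $J$ batches that touch it. A new station has all estimates equal to $0$ and starts its first sweep. At the start of every sweep, the station lists the characters whose estimate differs from their score. By (I2), this list has at most $2(T+t)+1\le3T$ entries.

To *refresh* a character is to set its estimate to its score. A touched station drops the deleted characters and refreshes

- all inserted and disturbed characters, and
- the next $\lceil3T/J\rceil$ characters of its list.

This takes $\tilde O(t)$ work and changes only $O(B+T/J)=\tilde O(1)$ estimates. A pending station becomes active when it completes its first sweep.

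We verify (I2). Call a character *exact* when its estimate equals its score. During a completed sweep, every surviving character is exact at some time: at the start, at its turn in the list, or at its insertion. A character with a positive estimate was also exact when it received that estimate. So if the station is active or the estimate is positive, the character was last exact at most $2J$ touching batches ago.

Since then, the character has not been refreshed. Each of these batches has therefore changed its gap by at most $B$, and its offset from the center by at most $B$. The error is at most $4JB\le t$. If the estimate is positive, the character was within distance $T$ of the center when it was last exact, and is now within distance $T+2JB\le T+t$.

**Step 4: Blocks.** First split blocks at the stations that have just become active. Then group the blocks greedily from left to right. A group is a maximal run of total length at most $2t$, or a single longer block. Merge each group, keeping its first station and retiring the others. Finally, every block longer than $4t$ without a pending station receives one at its midpoint. Update the directory.

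Adjacent groups have total length greater than $2t$ by maximality. A block that receives a pending station has length in $(4t,4t+B]$. It undergoes at most $JB\le t/4$ edits until it is split. In the meantime its length stays in $(3t,5t]$, so it is not merged, and both resulting parts have length at most $3t$. All other blocks have length at most $4t$. This proves (I1).

The groups are found by prefix sums and pointer jumping with $\tilde O(m)$ work. Two adjacent blocks can be merged only if one of them was edited or split in this batch. Thus only $\tilde O(1)$ blocks are rewritten. For each retired station we clear its arrays and all match lists that involve it, with $\tilde O(t+m)$ work.

**Step 5: Match Lists.** In total, $\tilde O(1)$ characters enter or leave the arrays $X_k(a)$ of the remaining stations. We append new members and fill holes from the end of the array, so only $\tilde O(1)$ slots change. For a changed slot of a station $a$ and each $r$, there are two tasks.

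First, the slot is the sentinel slot for at most $\lceil m/r\rceil$ identifiers $b$. We recompute their lists with $4r$ tests each, which is at most $4(m+r)$ tests.

Second, the slot may enter or leave a list $M(b,a,\cdot,r)$ for each of the $m$ identifiers $b$. One test against the sentinel of that list decides this.

The step takes $\tilde O(t+m)$ work. Lemma 4 now applies to the new string.

**Step 6: Certificates.** Definition 5 only concerns symbols and gaps within distance $R_h+s\le2T$ of the two centers. Certificates of two untouched stations therefore remain valid. We recompute the others in rounds $h=0,1,\dots,\log_2m$. Each round treats all touched active stations $a$ in parallel, including those that have just become active. If both stations of a pair are touched, we keep the certificate computed for the smaller identifier.

If no fresh position is within distance $C_0$ of $c_a$, then the empty set is a certificate for every $(a,b)$. We assume from now on that there is such a position $x_0$.

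In round $0$, we take $\{x_0\}$ as the certificate for $(a,a)$. If $d$ is $0$-plausible, then $x_0$ and $x_0+d$ are both fresh and $|d|<T$. They can thus carry the same symbol only if $d=0$.

In round $h\ge1$, let $V$ be the set of active $b$ with $h(a,b)=h$. All of $V$ lies in one subtree of height $h-1$. Hence the certificates for pairs within $V$ are already valid.

*Candidates.* For each $b\in V$, Lemma 4 gives a sentinel and at most two shifts $d$ that move it to a character of its match list. We call $(b,d)$ a *candidate* if such a shift is $h$-plausible, which we check using names.

A position $x$ with $|x-c_a|\le R_h$ *refutes* $(b,d)$ if $S[x]\ne S[x+d]$. Candidates $(b,d)$ and $(b',d')$ are *twins* if $S[x+d]=S[x+d']$ for all fresh $x$ with $|x-c_a|\le C_h$. This is an equivalence relation.

We divide the candidates into two classes, according to whether $c_a+d-c_b$ lies in $[-s,0)$ or in $[0,s]$, and treat each class separately.

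*Duels.* Let $(b,d)$ and $(b',d')$ be in the same class. Apply Lemma 6 to the stations $b,b'$, the point $p=c_a+d$ and the shift $d'-d$. Its first two distance conditions hold by plausibility. The third holds because
$$c_b+(d'-d)-c_{b'}=(c_a+d'-c_{b'})-(c_a+d-c_b)$$
and both terms lie in one interval of length $s$. For $h'=h(b,b')<h$, we have
$$R_{h'}+s\le R_h\qquad\text{and}\qquad C_{h'}-s\ge C_h.$$
The first inequality and plausibility give the required agreement of gaps.

The second outcome of Lemma 6 shows that the candidates are twins. The first outcome gives an $x$ with $|x-c_a|\le R_h$ and $S[x+d]\ne S[x+d']$. Since $G[x]=G[x+d]>0$, this $x$ is a position of $S$. Testing it against $x+d$ and $x+d'$ refutes at least one candidate. So a *duel* takes constant time and either identifies twins or refutes a participant.

*Tournament.* A *team* is a set of pairwise twins. We start with singleton teams and combine them along a balanced binary tree. To combine nonempty teams $Y,Z$ with $|Y|\ge|Z|$, let each member of $Y$ duel one member of $Z$. Distribute the duels so that no member of $Z$ is in more than $2|Y|/|Z|$ of them.

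If some duel identifies twins, then $Y\cup Z$ is a team. Otherwise every duel refutes a participant. If fewer than half of the members of $Y$ are refuted, then more than $|Y|/2$ duels refute a member of $Z$, and so at least a quarter of $Z$ is refuted. We remove the refuted candidates, record one refuting position for each, and repeat. Every repetition multiplies $|Y||Z|$ by at most $3/4$. After $O(\log n)$ repetitions, the teams are united or one of them is empty.

At the root, a single team remains. If it is not empty, take one member $(b,d)$ and test $S[x]=S[x+d]$ for all fresh $x$ with $|x-c_a|\le C_h$. Since the members are twins, a negative test refutes all of them. If all tests are positive, every member satisfies the conclusion of Definition 5.

*Result.* For $b\in V$, let $W$ consist of the sentinel and one refuting position for each refuted candidate $(b,d)$. Then $|W|\le3$. Let $d$ be $h$-plausible with $S[w]=S[w+d]$ for all $w\in W$. By Lemma 4, $(b,d)$ is a candidate, and by the choice of $W$ it was not refuted. Hence $W$ is a certificate.

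There are $O(\log n)$ rounds, $O(\log n)$ tournament levels per round, and $O(\log n)$ repetitions per level. A repetition takes $O(\log n)$ time for selecting refuting positions, compacting teams and assigning processors. Each touched station needs $\tilde O(m)$ processors for its candidates and $O(T)$ for the final tests. This step dominates the time of the batch, and Lemma 9 follows. ∎

*Proof of Theorem 2.* Let $\kappa=\lceil1/\alpha\rceil-1$. For $1\le k\le\kappa$, keep a structure $\mathcal D_{t_k}$ with
$$t_k=\left\lceil n^{\min\{k\alpha,\,1-\alpha\}}\right\rceil,$$
and let $T_k$ be its value of $T$. By Lemma 9, all these structures process a batch in $O(\log^4n)=O(B)$ time on $\tilde O(n^{1-\alpha})$ processors.

Let $L_k=3T_{k+1}$ for $0\le k<\kappa$, and let $L_\kappa=n$. An $L_0$-capped query is answered by testing $L_0=\tilde O(n^\alpha)$ pairs and finding the first mismatch. For $k\ge1$, Lemma 7 reduces an $L_k$-capped query to two $L_{k-1}$-capped queries on $\tilde O(1+L_k/t_k)=\tilde O(n^\alpha)$ processors. Since $\kappa$ is constant, an Lcp query takes constant time. Lemma 8 now gives the bounds for single updates and queries.

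The space is $\tilde O(n+(n/t_1)^2)=\tilde O(n^{2-2\alpha})$. Initialization clears this memory and creates one empty block with an active station in each structure. All scores are then $0$ and all certificates are empty. ∎

## 8 Applications

Albert derives $O(n^\epsilon)$ work bounds for square-freeness [1, Corollary 16] and for string equality, the problem behind the bound for Dyck languages [1, 13]. Neither bound extends to deterministic algorithms over unordered alphabets. In both proofs, $u\ge1$ bounds the number of tests per operation.

### 8.1 Squares

A string is square-free if it has no nonempty substring of the form $vv$.

**Corollary 10.** *Deterministically maintaining whether a string of length $n$ over an unordered alphabet is square-free, under substitutions, requires $\Omega(\sqrt n)$ tests for some operation.*

*Proof.* Write distinct symbols to all $n$ positions. For some $d\in(n/4,n/2]$, only $O(u)$ of the pairs $\{i,i+d\}$ with $1\le i\le d$ have been tested. Plant the untested pairs, and make the tested ones equal with $O(u)$ substitutions. The string now begins with a square.

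Undoing one planting makes it square-free. Indeed, equal symbols occur only at distance $d$, and a square with this period needs $d$ equal pairs. So every planted pair is tested during the last $O(u)$ substitutions or the following query. This gives $u^2=\Omega(n)$. ∎

### 8.2 String Equality

Here two strings have $n$ positions each, all initially void. An update fills a void position or makes a position void. A query asks whether the strings are equal when void positions are skipped.

**Corollary 11.** *Deterministically maintaining string equality with void positions over an unordered alphabet requires $\Omega(n^{1/3})$ tests for some operation.*

*Proof.* Assume $u\le n^{1/3}$ and let $k=\lceil\sqrt{nu}\,\rceil=o(n)$. Fill both strings with $2n$ distinct symbols. For some $d\in[1,k]$, at most $2nu/k\le2k$ of the pairs $(S_1[i],S_2[i+d])$ with $i\le n-d$ have been tested. Plant the others.

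With at most $6k$ updates, make the tested pairs equal and void the last $d$ positions of $S_1$ and the first $d$ positions of $S_2$. The strings are now equal, and undoing any planting makes them unequal. These updates and one query must therefore test all planted pairs. Hence $(6k+1)u\ge n-3k$, which gives $u^3=\Omega(n)$. ∎

## 9 Conclusion

Over unordered alphabets, deterministic dynamic LCE queries need linear work until updates may spend about $\sqrt n$. For update work $n^\beta$ with $1/2\le\beta<1$, the product of update and query work is $n$ up to polylogarithmic factors, and constant parallel time suffices.

Several questions remain. We have not optimized the polylogarithmic factors, so the exact width of the threshold is unknown. Our hard strings have $\Theta(n)$ distinct symbols, and the trade-off for fewer symbols is open. We give no upper bounds that match Corollaries 10 and 11. Finally, we do not know whether a randomized algorithm can reach $uq=\tilde O(n)$ below the threshold when insertions and deletions are allowed and all work is counted.

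## References

[1] D. A. Albert. Longest common extension of a dynamic string in parallel constant time. arXiv:2604.12696, 2026.

[2] B. S. Baker. Parameterized pattern matching: Algorithms and applications. *J. Comput. Syst. Sci.* 52(1), 1996.

[3] S. Datta, A. Mukherjee, T. Schwentick, N. Vortmeier and T. Zeume. A strategy for dynamic programs: Start over and muddle through. *Log. Methods Comput. Sci.* 15(2), 2019.

[4] J. Ellert, P. Gawrychowski and G. Gourdel. Optimal square detection over general alphabets. *SODA*, 2023. arXiv:2303.07229.

[5] F. E. Fich, P. Ragde and A. Wigderson. Relations between concurrent-write models of parallel computation. *SIAM J. Comput.* 17(3), 1988.

[6] P. Gawrychowski, T. Kociumaka, W. Rytter and T. Waleń. Faster longest common extension queries in strings over general alphabets. *CPM*, 2016. Numbering as in arXiv:1602.00447.

[7] J. JáJá. *An Introduction to Parallel Algorithms.* Addison-Wesley, 1992.

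[8] R. M. Karp, R. E. Miller and A. L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. *STOC*, 1972.

[9] D. Kempa and T. Kociumaka. Dynamic suffix array with polylogarithmic queries and updates. *STOC*, 2022.

[10] M. G. Main and R. J. Lorentz. An $O(n\log n)$ algorithm for finding all repetitions in a string. *J. Algorithms* 5(3), 1984.

[11] K. Mehlhorn, R. Sundar and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17(2), 1997.

[12] W. J. Paul, U. Vishkin and H. Wagener. Parallel dictionaries on 2-3 trees. *ICALP*, 1983.

[13] J. Schmidt, T. Schwentick, T. Tantau, N. Vortmeier and T. Zeume. Work-sensitive dynamic complexity of formal languages. *FoSSaCS*, 2021. arXiv:2101.08735.

[14] U. Vishkin. Optimal parallel pattern matching in strings. *Inf. Control* 67, 1985.

[15] U. Vishkin. Deterministic sampling: A new technique for fast pattern matching. *SIAM J. Comput.* 20(1), 1991.

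## A Ordered Alphabets

**Proposition 12.** *For every $\epsilon>0$, the updates and queries of DynamicLce over an ordered alphabet can be processed in constant time on a common CRCW PRAM with $O(n^\epsilon)$ processors.*

*Proof.* Keep the distinct symbols of $S$ in a B-tree whose nodes are sorted arrays of capacity $\Theta(n^\epsilon)$. Its depth is constant. Every symbol has a counter and a name in $[1,n]$, and free names are kept on a stack.

A search compares a symbol with all keys of a node in parallel. Inserting or deleting a key, and splitting or merging nodes, only copies a constant number of array segments per level. Each tree operation thus takes constant time on $O(n^\epsilon)$ processors. Apply [1, Theorem 1] to the string of names. ∎

## B Randomization below the Threshold

The following result shows that the first part of Theorem 1 fails for randomized algorithms under substitutions. It also shows that the second part is tight there up to polylogarithmic factors. It bounds only the number of tests.

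**Proposition 13.** *Let $1\le q\le n$ be an integer. Under substitutions, there is a randomized LCE algorithm over unordered alphabets that is always correct and makes $O((n/q)\log^2n)$ tests per update. For any sequence of operations fixed in advance, each query makes $O(q\log n)$ tests with probability at least $1-1/n$.*

*Proof.* A *job of size $K\ge q$* receives a snapshot of the string and a set $I$ of at most $K$ positions. It maintains a partition of the snapshot's characters, initially into singletons. A pair is *hidden* if its characters carry the same symbol but lie in different classes.

The job considers each shift $d$ with $0<|d|<n$ in turn. It tests every pair $(x,x+d)$ with $x\in I$ independently with probability $p=\min\{1,c\lambda/q\}$, where $c$ is a large constant. If at least $pq$ of the tested pairs are hidden, it performs a *full check*. This tests all these pairs and merges the classes of equal characters.

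By Chernoff bounds, the following holds for all shifts with probability $1-O(n^{-3})$. A full check occurs if at least $2q$ pairs are hidden, and does not occur if at most $q/2$ are hidden. Merging never creates hidden pairs, so at the end every shift has fewer than $2q$ of them.

In a full check, each hidden pair has a character whose class at least doubles in size. A character is in at most two pairs of a shift, so this happens to at least $q/4$ characters. Each character's class can double at most $\lambda$ times. There are thus at most $4n\lambda/q$ full checks, each with at most $K$ tests. Including the samples, the job makes $O(Kn\lambda/q)$ tests with probability $1-O(n^{-3})$. We stop it if it exceeds this budget.

We use the sizes $K=q,2q,4q,\dots,K^*$, where $K^*$ is the first that is at least $n$. After every $K$-th update, start a job of size $K$ and spread it over the next $K$ updates. Its set $I$ consists of the positions written by the last $K$ updates, or of all positions if $K=K^*$. This costs $O((n/q)\lambda^2)$ tests per update.

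A query scans its pairs from left to right until it finds a mismatch. It skips a pair if both characters belong to the initial string or if some job has put them into one class. It tests all other pairs, so its answer is correct.

Suppose that the query follows update $\tau$, and let $\tau_K=\max\{0,K(\lfloor\tau/K\rfloor-1)\}$. All jobs of size $K$ started by time $\tau_K$ have finished, and $\tau_K-\tau_{2K}\in\{0,K,2K\}$. The updates up to time $\tau_q>\tau-2q$ are therefore covered by at most one finished job of size $K^*$ and at most two of each smaller size.

Consider an equal pair that the query tests. At most $4q$ such pairs contain a character written after time $\tau_q$. For every other pair, the job covering its younger character had both characters in its snapshot and left the pair hidden. With probability at least $1-1/n$, each of these $O(\lambda)$ jobs leaves fewer than $4q$ hidden pairs at the shifts $\pm(j-i)$. The query then makes $O(q\lambda)$ positive tests and at most one negative test. ∎
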